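\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\etal}{\textit{et al.}~}

\title{Almost-Global Inertial Navigation at Bounded Speed\\ without Persistence of Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
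An Inertial Navigation System (INS) aided only by satellite positioning learns its heading from the horizontal manoeuvres of the vehicle.
The synchronous observer of van Goor, Hamel and Mahony converges almost globally when the sensors are exact, the state and inputs are bounded, and certain internal signals are persistently exciting.
This paper replaces persistence of excitation by a sharp condition on the motion.
We assume bounded velocity, and allow integrable gyroscope errors, square-integrable accelerometer errors, and bounded square-integrable errors in the aiding sensors.
The \emph{excitation energy} measures the horizontal motion that such errors cannot explain.
For square-integrable jerk and no magnetometer, it is infinite exactly when the horizontal acceleration is not square integrable.
We construct a smooth synchronous observer that converges almost globally whenever the energy is infinite, however slowly it accumulates.
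When the energy is finite, we show that the measurements do not determine the heading, while the position and tilt estimates still converge.
With exact sensors and infinite energy the error decays exponentially in the accumulated energy, which gives exponential convergence under the earlier hypotheses.
A new design is needed: without a magnetometer, the earlier observer fails to converge almost globally, for all gains, on every bounded-velocity motion with square-integrable jerk.
\end{abstract}

\section{Introduction}

A strapdown Inertial Navigation System (INS) propagates attitude, velocity and position from a gyroscope and an accelerometer, and commonly relies on a Global Navigation Satellite System (GNSS) to arrest the resulting drift.
These states are not equally easy to recover.
The GNSS provides position and gravity reveals tilt, but without a magnetometer the heading is visible only through horizontal acceleration.
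Stability theorems therefore usually require the vehicle to manoeuvre with a fixed intensity in every time window of a fixed length.
This excludes vehicles whose manoeuvres become gentler or rarer, and leaves open how much manoeuvring is really needed.

\begin{table}[ht]
\centering
\caption{Guarantees for GNSS-aided INS. In the last row the velocity is bounded, and sharpness refers to the summable sensor errors of Section \ref{sec:problem}.}
\label{tab:comparison}
\small
\begin{tabular}{|l|l|l|c|}
\hline
Design & Convergence & Excitation hypothesis & Gyro bias \\ \hline
Invariant EKF \cite{barrau} & local & uniform observability & no \\
High gain \cite{grip,berkane21} & semi-global & magnetometer, non-collinearity & yes \\
Linear embedding \cite{benahmed} & global, in a vector space & uniform observability & no \\
Synchronous \cite{vgm} & almost-global & persistent excitation & no \\
This paper & almost-global & infinite energy (sharp) & no \\ \hline
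\end{tabular}
\end{table}

Nonlinear observer theory has steadily enlarged the domain on which INS solutions are known to converge.
Barrau and Bonnabel \cite{barrau} proved local stability of the invariant extended Kalman filter.
Grip \etal\cite{grip} and Berkane \etal\cite{berkane21} built on the complementary filter \cite{mahony} to obtain semi-global results that use a magnetometer and estimate the gyroscope bias.
Van Goor \etal\cite[Theorem 6.1]{vgm} obtained almost-global asymptotic and local exponential stability from GNSS position alone, with GNSS velocity and a magnetometer as options.
Their theorem is our starting point.
Benahmed \etal\cite{benahmed} then obtained global exponential stability for a linear time-varying embedding under uniform observability, and Berkane \cite{tutorial} describes a related almost-global observer.
Liu and Shen \cite{liu} studied such embeddings for systems on groups with constant reference vectors.
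Saha \etal\cite{saha} applied the synchronous method to mapping with intermittent GNSS, under uniform availability and non-collinearity.
In all of these works, information must arrive at a uniform rate (see Table \ref{tab:comparison}).

Weaker hypotheses have been studied for neighbouring problems.
Aranovskiy \etal\cite{drem} reduced linear regression to scalar problems, whose gradient estimators converge exactly when the scalar regressor is not square integrable.
Closest to our purpose, Yi \etal\cite{yi} found a necessary and sufficient distinguishability condition for attitude estimation from exact vector measurements, and attained it with observers that store past information or generate a virtual reference vector.
We borrow the idea of a virtual vector.
Distinguishability can hold because of a single finite manoeuvre, however, and heading information of that kind is lost for good after one later gyroscope error.

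In this paper, we find the exact threshold for INS at bounded speed when the sensor errors are summable, and give an observer that attains it.
The main contributions are:
\begin{enumerate}
\item A smooth observer that converges almost globally whenever the excitation energy \eqref{eq:J} is infinite (Theorem \ref{thm:main}).
Position and inputs may be unbounded, and the speed bound need not be known.
\item A converse: when the energy is finite, motions with every heading offset explain the same readings (Theorem \ref{thm:converse}).
\item A proof that the improvement over \cite{vgm} is strict, even for exact sensors (Proposition \ref{prop:compare}).
The hypotheses of \cite[Theorem 6.1]{vgm} force linear growth of the energy, and there are motions of infinite energy on which that observer fails for all gains.
\end{enumerate}
The difficulty is that a fixed-gain tilt correction absorbs slowly varying acceleration, so the residual left for correcting the heading resembles the \emph{jerk}.
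Correlating this residual with itself accumulates $\int|\dddot p|^2$.
We also correlate it with the negative velocity, and use the fact that $-\int \dot p^\top\dddot p$ equals $\int|\ddot p|^2$ up to boundary terms.
The resulting gain can change sign, but its integral grows with the energy.

Section 2 fixes notation and Section 3 states the problem.
The observer is constructed in Section 4 and analysed in Section 5.
Section 6 compares it with \cite{vgm}, and Section 7 concludes.

\section{Preliminaries}

\subsection{Vectors and Signals}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\eb_1,\eb_2,\eb_3$ for the standard basis of $\R^3$.
For $x,y\in\R^3$, let
\[
x^\times y=x\times y,\qquad x^h=x-(\eb_3^\top x)\eb_3,\qquad x\wedge y=x_1y_2-x_2y_1 .
\]
A vector is \emph{horizontal} if $x=x^h$, and $(\cdot)^h$ acts on matrices column by column.
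Differential equations and bounds on measurable signals hold almost everywhere.
An element of $\SE_2(3)$ is written $X=(R,V)$, with $R\in\SO(3)$ and $V=(v\;\;p)\in\R^{3\times2}$.

\subsection{Quaternions}

Identify $\R^4$ with the quaternions and $\R^3$ with the pure quaternions.
A quaternion $q\ne0$ represents the rotation $x\mapsto qxq^{-1}$.
A hyperplane of $\R^4$ represents a \emph{projective plane} in $\SO(3)$, which has measure zero.
For $u,u'\in\R^3$, define a linear map of $\R^4$ by
\[
L(u,u')q=\tfrac12\bigl(uqu'+|u||u'|q\bigr).
\]
Up to a scaling and a shift, this is the matrix of Davenport's method \cite{shuster}.
The map $q\mapsto uqu'$ is a product of commuting skew maps, so it is symmetric, and its square is $|u|^2|u'|^2I_4$.
Hence $L(u,u')$ is positive semidefinite.
For $u,u'\neq0$, the nonzero elements of its kernel represent the rotations that take $u'/|u'|$ to $u/|u|$.
Moreover,
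\begin{equation}\label{eq:Lfacts}
L(u,u)=\operatorname{diag}\bigl(0,(u^\times)^\top u^\times\bigr),\qquad
\|L(u,u')-L(u,u)\|\le|u||u'-u| .
\end{equation}
The next lemma is a perturbed, time-varying counterpart of the explicit solution of the complementary filter in \cite{explicit}.

\begin{lemma}\label{lem:lift}
Let $\tilde R(t)\in\SO(3)$ satisfy $\dot{\tilde R}=\Omega_\Delta^\times\tilde R+\tilde R\varpi^\times$ with $\Omega_\Delta=\sum_jc_j(\tilde Ru_j')\times u_j$.
If $q(0)$ represents $\tilde R(0)$, then $\tilde R(t)$ is represented by the solution of
\[
\dot q=-\sum_jc_jL(u_j,u_j')q+\tfrac12q\varpi .
\]
\end{lemma}

\begin{proof}
A continuous unit representative satisfies $\dot q=\frac12\Omega_\Delta q+\frac12q\varpi$.
For $w=qu'q^{-1}$ one has $w\times u=-uw-u^\top w$, so $(w\times u)q=-uqu'-(u^\top w)q$.
The two equations therefore differ by a real multiple of $q$, which only rescales the solution.
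\end{proof}

\section{Problem Description}\label{sec:problem}

\subsection{Motion and Sensors}

Choose the inertial frame so that gravity is $g=-g_0\eb_3$ with $g_0>0$.
A \emph{motion} is a solution on $[0,\infty)$ of
\[
\dot R=R\Omega^\times,\qquad \dot v=Ra+g,\qquad \dot p=v,
\]
with locally integrable $\Omega$ and $a$.
The sensor readings are
\[
\Omega_y=\Omega+n_\Omega,\quad a_y=a+n_a,\quad y_p=p+n_p,\quad y_v=v+n_v,\quad y_m=R^\top m+n_m .
\]
The available aiding sensors form a set $\cI\subseteq\{p,v,m\}$ that contains $p$.
The reference field $m(t)$ is known and measurable.
It is set to zero whenever the magnetometer is absent or switched off.
The size of the sensor errors on $[s,t]$ is
\[
\cN(s,t)=\|n_\Omega\|_{L^1(s,t)}+\|n_a\|_{L^2(s,t)}+\sum_{i\in\cI}\|n_i\|_{L^2(s,t)} .
\]
We call the errors \emph{summable} if $\cN(0,\infty)<\infty$, and the sensors \emph{exact} if $\cN(0,\infty)=0$.

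\begin{assumption}\label{ass}
The signals $v$, $m$ and $n_i$, $i\in\cI$, are bounded, and $\sup_t\cN(t,t+1)<\infty$.
\end{assumption}

This assumption is in force throughout.
The task is to estimate $(R,v,p)$ from the readings.

\subsection{Excitation Energy}

Define the \emph{excitation energy} of a motion on $[s,t]$ by
\begin{equation}\label{eq:J}
\cJ(s,t)=\inf_x\int_s^t\Bigl(|\ddot x|^2+|p^h-x|^2+|v^h-\dot x|^2+|m^h|^2\Bigr)\td\tau ,
\end{equation}
where $x$ ranges over horizontal curves in the Sobolev space $H^2(s,t)$, and the third term is omitted if $v\notin\cI$.
For $\cI=\{p\}$ this is the cost of fitting a smoothing spline to the ground track.
It does not involve an observer.
Restricting $x$ to subintervals shows that $\cJ(s,t)\ge\cJ(s,\tau)+\cJ(\tau,t)$, so the limit $\cJ_\infty=\lim_{t\to\infty}\cJ(0,t)\in[0,\infty]$ exists.
The energy \emph{grows uniformly} if there are $T,\delta>0$ with $\cJ(t,t+T)\ge\delta$ for all $t\geq0$.

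\begin{lemma}\label{lem:energy}
If $\cJ_\infty<\infty$, then for some horizontal curve $x$ the integral in \eqref{eq:J} over $[0,\infty)$ is at most $\cJ_\infty$.
If $\dddot p\in L^2(0,\infty)$ and $m=0$, then $\cJ_\infty=\infty$ if and only if $\ddot p^h\notin L^2(0,\infty)$.
\end{lemma}

\begin{proof}
Near-minimisers on $[0,n]$, $n\to\infty$, are bounded in $H^2(0,T)$ for each $T$.
A diagonal subsequence converges weakly on every such interval, and lower semicontinuity gives the first claim.

If $\ddot p^h\in L^2$, the choice $x=p^h$ gives $\cJ_\infty<\infty$.
Conversely, take $x$ as above and a smooth $\varphi\ge0$ with support in $(0,1)$ and integral one.
Then
\[
\int\varphi(\tau)\ddot p^h(t+\tau)\td\tau=\int\bigl(\ddot\varphi(\tau)(p^h-x)(t+\tau)+\varphi(\tau)\ddot x(t+\tau)\bigr)\td\tau
\]
is square integrable in $t$.
It differs from $\ddot p^h(t)$ by at most $\int_t^{t+1}|\dddot p|$, which is also square integrable.
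\end{proof}

\section{Observer Design}

\subsection{Observer Architecture}

We use the synchronous architecture of \cite[Lemma 5.1]{vgm}, with the auxiliary rotation held at the identity.
The estimate $\hat X=(\hat R,\hat V)$ and the auxiliary states $V_Z\in\R^{3\times2}$, $A_Z\in\mathbf{GL}(2)$ obey
\begin{equation}\label{eq:architecture}
\begin{aligned}
\dot{\hat R}&=\hat R\Omega_y^\times+\Omega_\Delta^\times\hat R, &
\dot{\hat V}&=(\hat Ra_y+g\;\;\;\hat v)+\Omega_\Delta^\times(\hat V-V_ZA_Z^{-1})+W_\Delta A_Z^{-1},\\
\dot A_Z&=S_NA_Z-A_ZS_\Gamma, &
\dot V_Z&=(g\;\;0)A_Z-W_\Gamma-V_ZS_\Gamma ,
\end{aligned}
\end{equation}
where $S_N=\left(\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right)$ and $\Omega_\Delta,W_\Delta,W_\Gamma,S_\Gamma$ are correction terms.
We take $S_\Gamma=S_N$ and $A_Z\equiv I_2$, and write $V_Z=(z_v\;\;z_p)$.

The design produces signals in pairs $(u,\bar u)$, where $u$ is an inertial quantity and $\bar u$ is intended to equal $R^\top u$.
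The mismatch of a pair is written $\tilde u=R\bar u-u$.
The first pair is
\[
M=V-V_Z,\qquad \bar M=(\bar\mu_v\;\;\bar\mu_p)=\hat R^\top(\hat V-V_Z).
\]
With $\tilde R=\hat RR^\top$ and $\varpi=Rn_\Omega$, one has
\begin{equation}\label{eq:errors}
\dot{\tilde R}=\Omega_\Delta^\times\tilde R+\tilde R\varpi^\times,\qquad
\hat V-V=(\tilde R-I_3)M+\tilde R\tilde M .
\end{equation}
The synchronous error of \cite{vgm} is $(\tilde R^\top,-\tilde M)$.

\subsection{Design of the Correction Terms}

Fix gains $l,l_p,\kappa,k_0,c_\nu,c_\chi>0$, $k_i>0$ for $i\in\cI$, and $l_v\ge0$, with $l_v=0$ if $v\notin\cI$.
Let $\cI_0=\cI\cup\{0\}$.
In Sections 4 and 5, $C$ and $c$ denote positive constants that may change from line to line.
They depend only on the gains, $g_0$, the bounds in Assumption \ref{ass}, and a bound on the initial values of $M$, $\bar M$ and the states $\nu,\bar\nu,\xi,\bar\xi$ introduced below.
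In particular, they do not depend on time.

\subsubsection{Translation and Levelling}

Define the measured signals
\[
\mu_p=y_p-z_p,\quad \mu_v=y_v-z_v,\quad \mu_m=m,\quad\bar\mu_m=y_m,\quad
\mu_0=l_p\mu_p+l_v\mu_v,\quad\bar\mu_0=l_p\bar\mu_p+l_v\bar\mu_v ,
\]
and the correction terms
\begin{equation}\label{eq:W}
W_\Gamma=-(\mu_0\;\;\;l\mu_p),\qquad
W_\Delta=\bigl(l_p(y_p-\hat p)+l_v(y_v-\hat v)\;\;\;\;l(y_p-\hat p)\bigr).
\end{equation}
Thus $\dot z_v=g+\mu_0$ and $\dot z_p=z_v+l\mu_p$.
The \emph{levelling pair} $(\nu,\bar\nu)$ and the \emph{residuals} $(r_i,\bar r_i)$, $i\in\cI_0$, are given by
\begin{equation}\label{eq:nu}
\begin{aligned}
\dot\nu&=\kappa r_0, & r_i&=\mu_i-(\eb_3^\top\mu_i)\nu,\\
\dot{\bar\nu}&=-\Omega_y^\times\bar\nu+\kappa\bar r_0,\qquad & \bar r_i&=\bar\mu_i-(\eb_3^\top\mu_i)\bar\nu,
\end{aligned}
\end{equation}
with $\nu_3(0)=1$.
Then $\nu_3\equiv1$, so $b=\nu-\eb_3$ and all the $r_i$ are horizontal.

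\begin{lemma}\label{lem:level}
The signals $M,\bar M,z_v,\nu,\bar\nu$ and $\mu_i$, $i\in\cI_0$, are bounded by $C$.
Let $\omega=|\tilde M|+|\tilde\nu|$ and fix $s\ge0$.
There are functions $h_0(t)=Ce^{-c(t-s)}\omega(s)$ and $0\le h_1\le C$ such that, for $t\ge s$,
\[
\omega(t)\le h_0(t)+C\cN(s,t),\qquad
\omega+\sum_{i\in\cI_0}|\tilde r_i|\le h_0+h_1,\qquad
\|h_1\|_{L^2(s,t)}\le C\cN(s,t).
\]
\end{lemma}

\begin{proof}
Let $F=\left(\begin{smallmatrix}-l_v&1\\-l_p&-l\end{smallmatrix}\right)$, which is Hurwitz, and $W_n=(l_pn_p+l_vn_v\;\;\;ln_p)$.
Differentiation gives
\begin{equation}\label{eq:M}
\dot M=MF+(Ra\;\;0)-W_n,\qquad
\dot{\bar M}=-\Omega_y^\times\bar M+\bar MF+(a_y\;\;0),
\end{equation}
where $\Omega_\Delta$ has cancelled.
The matrix $M'=M-(v\;\;0)$ satisfies $\dot M'=M'F+(v\;\;0)F-(g\;\;0)-W_n$, whose forcing is bounded.
Hence $M$, $z_v$ and the $\mu_i$ are bounded.
Gravity now gives
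\begin{equation}\label{eq:gravity}
\int_s^t\eb_3^\top\mu_0\td\tau=g_0(t-s)+\eb_3^\top\bigl(z_v(t)-z_v(s)\bigr)\ge g_0(t-s)-C ,
\end{equation}
so $\dot\nu=-\kappa(\eb_3^\top\mu_0)\nu+\kappa\mu_0$ has bounded solutions.
The mismatches satisfy
\begin{align}
\dot{\tilde M}&=-\varpi^\times(M+\tilde M)+\tilde MF+(Rn_a\;\;0)+W_n,\notag\\
\dot{\tilde\nu}&=-\varpi^\times(\nu+\tilde\nu)+\kappa\tilde r_0,\qquad
\tilde r_i=\tilde\mu_i-(\eb_3^\top\mu_i)\tilde\nu,\label{eq:nutilde}
\end{align}
and $|\tilde\mu_i|\le C(|\tilde M|+n_y)$, where $n_y=\sum_{i\in\cI}|n_i|$.
The terms $\varpi^\times\tilde M$ and $\varpi^\times\tilde\nu$ contribute only orthogonal factors to the transition maps.
By \eqref{eq:gravity}, this is a cascade of two uniformly exponentially stable linear systems, and
\[
\omega(t)\le Ce^{-c(t-s)}\omega(s)+C\omega_1(t),\qquad
\omega_1(t)=\int_s^te^{-c(t-\tau)}\bigl(|n_\Omega|+|n_a|+n_y\bigr)\td\tau .
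\]
Assumption \ref{ass} gives $\omega_1\le C$, and taking $s=0$ bounds $\bar M$ and $\bar\nu$.
By Young's inequality, the $L^2$ and $L^\infty$ norms of $\omega_1$ on $[s,t]$ are at most $C\cN(s,t)$.
Take $h_1=C(\omega_1+n_y)$.
\end{proof}

\subsubsection{A Virtual Compass}

Define
\begin{equation}\label{eq:psi}
\begin{gathered}
\phi=z_v-(\eb_3^\top z_v)\nu,\qquad \theta=1-\kappa\,\eb_3^\top z_v,\\
\psi_0=k_0\Bigl(\frac{\theta^2}{g_0}r_0-\kappa\phi\Bigr),\qquad
\psi_i=k_ir_i\quad(i\in\cI),\qquad
\lambda=\sum_{i\in\cI_0}\psi_i^\top r_i .
\end{gathered}
\end{equation}
The bounded horizontal vector $\phi$ plays the role of the velocity in the argument sketched in the introduction.
For the analysis, define $\sigma\ge0$ and $\cS$ by
\[
\sigma^2=\sum_{i\in\cI}k_i|r_i|^2+\frac{k_0}{g_0}\Bigl|\theta r_0+\frac{g_0}{2}b\Bigr|^2+\frac34k_0g_0|b|^2,
\qquad \cS(s,t)=\int_s^t\sigma^2\td\tau .
\]

\begin{lemma}\label{lem:gain}
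One has $\lambda=\sigma^2-k_0\ddt(\phi^\top b)$, and
\begin{gather}
|b|+|\dot b|+|\dot\phi|+|\lambda|+\sum_{i\in\cI_0}\bigl(|r_i|+|\mu_i^h|\bigr)\le C\sigma,\qquad \sigma\le C,\label{eq:sigma}\\
\exp\Bigl(-\int_s^t\lambda\td\tau\Bigr)\le Ce^{-\cS(s,t)},\label{eq:transition}\\
\cJ(s,t)\le C\bigl(\cS(s,t)+\cN(s,t)^2\bigr).\label{eq:JS}
\end{gather}
\end{lemma}

\begin{proof}
From $\dot z_v=\mu_0-g_0\eb_3$ and $\dot b=\kappa r_0$ one obtains $\dot\phi=g_0b+\theta r_0$.
Therefore
\[
\psi_0^\top r_0=k_0\Bigl(\frac{\theta^2}{g_0}|r_0|^2-\phi^\top\dot b\Bigr)
=k_0\Bigl(\frac{\theta^2}{g_0}|r_0|^2+\theta\,b^\top r_0+g_0|b|^2\Bigr)-k_0\ddt(\phi^\top b),
\]
and completing the square proves the identity.
Since $\phi^\top b$ is bounded, \eqref{eq:transition} follows.
The bounds \eqref{eq:sigma} follow from Lemma \ref{lem:level}, $r_0=l_pr_p+l_vr_v$ and $\mu_i^h=r_i+(\eb_3^\top\mu_i)b$.

For \eqref{eq:JS}, let $\dot w=-w+l\mu_p^h$ with $w(s)=0$, and test \eqref{eq:J} with $x=z_p^h-w$.
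Then $\dot x=z_v^h+w$, so
\[
\ddot x=\mu_0^h+l\mu_p^h-w,\qquad p^h-x=\mu_p^h-n_p^h+w,\qquad v^h-\dot x=\mu_v^h-n_v^h-w .
\]
The last identity is needed only if $v\in\cI$.
Now use $m^h=\mu_m^h$, $\|w\|_{L^2(s,t)}\le l\|\mu_p^h\|_{L^2(s,t)}$ and \eqref{eq:sigma}.
\end{proof}

Let $H(\psi,u)=(\eb_1^\top\psi)I_3-(\eb_2^\top\psi)u^\times$.
This matrix satisfies $RH(\psi,u)=H(\psi,Ru)R$, so it can be applied in either frame.
For horizontal $\psi$ and $r$,
\begin{equation}\label{eq:H}
H(\psi,\nu)r=(\psi^\top r)\eb_1+(\psi\wedge r)\eb_2-(\eb_2^\top\psi)(b\wedge r)\eb_3 .
\end{equation}
The \emph{virtual compass} is the pair
\begin{equation}\label{eq:xi}
\dot\xi=-\lambda\xi+\sum_{i\in\cI_0}H(\psi_i,\nu)r_i,\qquad
\dot{\bar\xi}=-\Omega_y^\times\bar\xi-\lambda\bar\xi+\sum_{i\in\cI_0}H(\psi_i,\bar\nu)\bar r_i ,
\end{equation}
with $\xi_1(0)=1$.
By \eqref{eq:H}, $\dot\xi_1=\lambda(1-\xi_1)$, so $\xi_1\equiv1$.
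The reference $\xi$ thus keeps a horizontal component however weak the manoeuvres become.

\begin{lemma}\label{lem:compass}
One has $|\xi|\le C$.
The total mismatch $\eta=|\tilde M|+|\tilde\nu|+|\tilde\xi|$ satisfies
\begin{equation}\label{eq:eta}
\eta(t)\le Ce^{-c\cS(s,t)}\eta(s)+C\bigl(\cN(s,t)+\cN(s,t)^2\bigr),\qquad 0\le s\le t.
\end{equation}
If the errors are summable and $\cS(0,\infty)<\infty$, then $b\to0$, $\omega\to0$, and $\xi$ and $\tilde\xi$ have limits.
\end{lemma}

\begin{proof}
Let $\zeta=\xi-\eb_1+k_0(\phi\wedge b)\eb_2$.
Since $\sum_i\psi_i\wedge r_i=-k_0\phi\wedge\dot b$, equation \eqref{eq:H} gives
\begin{equation}\label{eq:zeta}
\dot\zeta=-\lambda\zeta+k_0\bigl((\lambda\phi+\dot\phi)\wedge b\bigr)\eb_2-\sum_{i\in\cI_0}(\eb_2^\top\psi_i)(b\wedge r_i)\eb_3 .
\end{equation}
By \eqref{eq:sigma}, the forcing is at most $C\sigma^2$.
As $\int_0^te^{-\cS(\tau,t)}\sigma^2\td\tau\le1$, \eqref{eq:transition} bounds $\zeta$ and hence $\xi$.

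The mismatch of the compass satisfies
\[
\dot{\tilde\xi}=-\lambda\tilde\xi-\varpi^\times(\xi+\tilde\xi)
+\sum_{i\in\cI_0}\Bigl(H(\psi_i,\nu)\tilde r_i-(\eb_2^\top\psi_i)\,\tilde\nu\times(r_i+\tilde r_i)\Bigr).
\]
Each $\psi_i$ is bounded by $C\sigma$, except for the part $-k_0\kappa\phi$ of $\psi_0$.
That part contributes $-k_0\kappa H(\phi,\nu)\tilde r_0$, which need not be integrable.
We remove it by setting
\[
\gamma=\tilde\xi+k_0H(\phi,\nu)\tilde\nu .
\]
By \eqref{eq:nutilde}, the derivative of the added term contains $+k_0\kappa H(\phi,\nu)\tilde r_0$.
Writing $\psi_0'=\psi_0+k_0\kappa\phi$ and $\psi_i'=\psi_i$ for $i\in\cI$, one obtains $\dot\gamma=-(\lambda I_3+\varpi^\times)\gamma+f$, where
\begin{align*}
f={}&k_0\Bigl((\lambda I_3+\varpi^\times)H(\phi,\nu)+\ddt H(\phi,\nu)\Bigr)\tilde\nu
-\varpi^\times\xi-k_0H(\phi,\nu)\varpi^\times(\nu+\tilde\nu)\\
&+\sum_{i\in\cI_0}\Bigl(H(\psi_i',\nu)\tilde r_i-(\eb_2^\top\psi_i)\,\tilde\nu\times(r_i+\tilde r_i)\Bigr).
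\end{align*}
Lemma \ref{lem:level}, \eqref{eq:sigma} and the boundedness of $\sigma,h_0,h_1$ give
\begin{equation}\label{eq:f}
|f|\le C\bigl(|n_\Omega|+(\sigma+h_0+h_1)(h_0+h_1)\bigr)\le C\bigl(|n_\Omega|+h_0+\sigma h_1+h_1^2\bigr).
\end{equation}
Because $\varpi^\times$ is skew, \eqref{eq:transition} yields
\[
|\gamma(t)|\le Ce^{-\cS(s,t)}|\gamma(s)|+C\int_s^te^{-\cS(\tau,t)}|f(\tau)|\td\tau .
\]
The terms $|n_\Omega|$ and $h_1^2$ contribute at most $C\cN(s,t)$ and $C\cN(s,t)^2$.
The term $\sigma h_1$ contributes at most $C\cN(s,t)$ by the Cauchy--Schwarz inequality, since $\int_s^te^{-2\cS(\tau,t)}\sigma^2\td\tau\le\frac12$.
For $h_0$, which decays at rate $c$, choose $c'\in(0,1]$ with $c'\sigma^2\le c/2$.
Then
\[
e^{-\cS(\tau,t)}e^{-c(\tau-s)}\le e^{-c'\cS(s,t)}e^{-c(\tau-s)/2},
\]
so $h_0$ contributes at most $Ce^{-c'\cS(s,t)}\omega(s)$.
The same quantity bounds $h_0(t)$.
Together with $|\gamma-\tilde\xi|\le C\omega$ and Lemma \ref{lem:level}, this proves \eqref{eq:eta}.

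Finally, let the errors be summable and $\sigma\in L^2$.
Lemma \ref{lem:level} gives $\limsup\omega\le C\cN(s,\infty)$ for every $s$, so $\omega\to0$.
The signal $b$ is Lipschitz and square integrable, so $b\to0$.
By Lemma \ref{lem:gain}, $\int_0^t\lambda$ has a finite limit.
The forcing in \eqref{eq:zeta} is integrable.
So is $f-\varpi^\times\gamma$, by \eqref{eq:f} and the boundedness of $\gamma$.
Variation of constants shows that $\zeta$ and $\gamma$ converge, and therefore so do $\xi$ and $\tilde\xi$.
\end{proof}

\subsubsection{Attitude Correction}

The observer is completed by the complementary-filter term
\begin{equation}\label{eq:OmegaDelta}
\Omega_\Delta=c_\nu(\hat R\bar\nu)\times\nu+c_\chi(\hat R\bar\chi)\times\chi,\qquad
\chi=\nu\times\xi,\quad\bar\chi=\bar\nu\times\bar\xi .
\end{equation}
Using a cross product to keep a faulty compass from disturbing the tilt is a known device; see Martin and Sala\"un \cite{martin}.
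The two references are persistently exciting on \emph{every} motion.

\begin{lemma}\label{lem:pe}
There are $T,\delta>0$, depending on the same data as $C$, such that
$\int_t^{t+T}(|u\times\nu|^2+|u\times\chi|^2)\td\tau\ge\delta$ for all $t\ge0$ and all unit vectors $u$.
\end{lemma}

\begin{proof}
We may assume $u_3\ge0$, so that $|u-\eb_3|\le\sqrt2|u\times\eb_3|$.
Let $\langle\cdot\rangle$ denote the mean over $[t,t+T]$.
Average the identity $(\eb_3^\top\mu_0)\nu=g_0\eb_3+\dot z_v-\dot\nu/\kappa$ and take the cross product with $u$.
This gives
\[
|u-\eb_3|\le C\langle|u\times\nu|\rangle+C/T .
\]
The second component of $\chi$ is $\xi_1-b_1\xi_3$, and $|b|=|\eb_3\times\nu|$.
Hence
\[
\xi_1\le|\eb_3\times\chi|+C|\eb_3\times\nu|\le C\bigl(|u\times\chi|+|u\times\nu|+|u-\eb_3|\bigr).
\]
Averaging yields $1\le C\langle|u\times\nu|+|u\times\chi|\rangle+C/T$, with $C$ independent of $T$.
Take $T=2C$ and apply the Cauchy--Schwarz inequality.
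\end{proof}

\section{Observer Analysis}

The full observer error is measured by $\cE=|\tilde R-I_3|+\eta$.
By \eqref{eq:errors} and Lemma \ref{lem:level},
\[
|\hat R-R|+|\hat v-v|+|\hat p-p|\le C\cE .
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
Consider the observer \eqref{eq:architecture}, \eqref{eq:W}, \eqref{eq:nu}, \eqref{eq:psi}, \eqref{eq:xi}, \eqref{eq:OmegaDelta}, with any gains as in Section 4.2 and any initial values of $V_Z,\nu,\bar\nu,\xi,\bar\xi$ such that $\nu_3(0)=\xi_1(0)=1$.
Its solutions exist for all time, and the following hold.
\begin{enumerate}
\item\label{itm:local}
There is $\varepsilon>0$, depending on the same data as $C$, such that
\begin{equation}\label{eq:main}
\cE(t)\le Ce^{-c\cJ(s,t)}\cE(s)+C\cN(s,t)
\end{equation}
whenever $s\le t$ and $\cE(s)+\cN(s,t)\le\varepsilon$.
\item\label{itm:global}
If the errors are summable and $\cJ_\infty=\infty$, then $\cE\to0$ for almost every $\hat X(0)\in\SE_2(3)$.
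More precisely, for each value of $\bar M(0)$, the exceptional attitudes $\hat R(0)$ lie in a projective plane.
\item\label{itm:tilt}
If the errors are summable then, whatever the value of $\cJ_\infty$, for almost every $\hat X(0)$ one has $\hat p-p\to0$ and $\hat R^\top\eb_3-R^\top\eb_3\to0$.
If $v$ is uniformly continuous, then also $\hat v-v\to0$.
\item\label{itm:exact}
If the sensors are exact and $\cJ_\infty=\infty$, then $\cE=0$ is almost-globally asymptotically stable, and every convergent solution satisfies $\cE(t)=O(e^{-c\cJ(0,t)})$.
If the energy grows uniformly, this convergence is exponential in time and $\cE=0$ is uniformly locally exponentially stable.
\end{enumerate}
The exceptional sets may depend on the motion and on the sensor errors.
\end{theorem}

\begin{proof}
Use the coordinates $(\hat R,\bar M)$ in place of $(\hat R,\hat V)$.
By \eqref{eq:M}, the states $V_Z,\bar M,\nu,\bar\nu,\xi,\bar\xi$ form a cascade of linear equations with locally integrable coefficients that does not involve $\hat R$.
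Since $\SO(3)$ is compact, solutions are unique and global.
By Lemma \ref{lem:lift}, $\tilde R$ is represented by a solution of
\begin{equation}\label{eq:q}
\dot q=-\bigl(c_\nu L(\nu,R\bar\nu)+c_\chi L(\chi,R\bar\chi)\bigr)q+\tfrac12q\varpi .
\end{equation}
For fixed $\bar M(0)$, this is the same linear equation for every $\hat R(0)$.
Write it as $\dot q=(-L_0+D)q$, with $L_0=c_\nu L(\nu,\nu)+c_\chi L(\chi,\chi)$.
Since $\nu,\bar\nu,\xi$ are bounded, $|\tilde\chi|\le C\eta$, and \eqref{eq:Lfacts} gives
\begin{equation}\label{eq:D}
\|D\|\le C(\eta+|n_\Omega|).
\end{equation}
By \eqref{eq:Lfacts} and Lemma \ref{lem:pe}, $L_0$ meets the hypotheses of Lemma \ref{lem:cone}, with $E$ the real axis.
The ratio $\rho$ in that lemma is the tangent of half the angle of $\tilde R$.
It is comparable to $|\tilde R-I_3|$ when $\rho\le1$.

\textbf{Proof of item \ref{itm:local}:}
Let $t_k=s+kT$, and let $d_k$ be the integral of $\|D\|$ over $[t_k,t_{k+1}]\cap[s,t]$.
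For $\varepsilon\le1$, \eqref{eq:eta} and \eqref{eq:D} give
\[
d_k\le Ce^{-c\cS(s,t_k)}\cE(s)+C\cN(s,t)\le C\varepsilon .
\]
Choose $\varepsilon$ so small that $d_k\le d_*$ and $\rho(s)\le1$.
For $t_k\le t$, Lemma \ref{lem:cone}(a) gives
\[
\rho(t_k)\le\vartheta^k\rho(s)+6\sum_{j<k}\vartheta^{k-1-j}d_j .
\]
Since $\cS(t_j,t_k)\le C(k-j)$, we may decrease $c$ so that $\vartheta^{(k-j)/2}\le e^{-c\cS(t_j,t_k)}$.
Sum the remaining geometric series, apply Lemma \ref{lem:cone}(a) to the last partial interval, and add \eqref{eq:eta}.
The result is
\begin{equation}\label{eq:mainS}
\cE(t)\le Ce^{-c\cS(s,t)}\cE(s)+C\cN(s,t).
\end{equation}
By \eqref{eq:JS}, $\cS(s,t)\ge\cJ(s,t)/C-1$, and \eqref{eq:main} follows.

\textbf{Proof of item \ref{itm:global}:}
By \eqref{eq:JS}, $\cS(0,\infty)=\infty$.
This is the only use of the hypothesis on $\cJ_\infty$.
Letting $t\to\infty$ and then $s\to\infty$ in \eqref{eq:eta} shows that $\eta\to0$ from every initial condition.
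By \eqref{eq:D} and Lemma \ref{lem:cone}(b), $\tilde R\to I_3$ unless $q(0)$ lies in a certain proper subspace.
The corresponding attitudes $\hat R(0)$ lie in a projective plane.
The set of non-convergent initial conditions is Borel, and $(\hat R,\hat V)\mapsto(\hat R,\bar M)$ is a diffeomorphism.
Fubini's theorem shows that this set has measure zero.

\textbf{Proof of item \ref{itm:tilt}:}
If $\cS(0,\infty)=\infty$, the preceding argument applies.
Otherwise, Lemma \ref{lem:compass} shows that $\nu$ and $R\bar\nu$ tend to $\eb_3$, and that $\chi$ and $R\bar\chi$ have horizontal limits $\chi_\infty$ and $\chi_\infty'$.
Let $E$ be the kernel of
\[
L_\infty=c_\nu L(\eb_3,\eb_3)+c_\chi L(\chi_\infty,\chi'_\infty).
\]
Both summands are positive semidefinite, so $E$ is the intersection of their kernels.
In particular, $E\subseteq\operatorname{span}(1,\eb_3)$.
Also $E\ne0$, because either the second summand vanishes or a rotation about $\eb_3$ aligns $\chi'_\infty$ with $\chi_\infty$.
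Equation \eqref{eq:q} differs from $\dot q=-L_\infty q$ by a coefficient that tends to zero and one that is integrable.
By Lemma \ref{lem:cone}(b) and Fubini's theorem, $q/|q|$ approaches $E$ for almost every $\hat X(0)$.
Hence $\tilde R\eb_3\to\eb_3$, which is the claim about tilt.

As $\tilde M\to0$, by \eqref{eq:errors} it remains to show that the relevant columns of $M^h$ tend to zero.
The signal $w=(p-z_p)^h=\mu_p^h-n_p^h$ is square integrable by \eqref{eq:sigma}.
Its derivative $\dot w=(v-z_v)^h-l\mu_p^h$ is bounded, so $w\to0$.
The same identity shows that $\int_t^{t+\tau}(v-z_v)^h\to0$ for each fixed $\tau>0$.
Since $z_v$ is Lipschitz, uniform continuity of $v$ then gives $(v-z_v)^h\to0$.

\textbf{Proof of item \ref{itm:exact}:}
Item \ref{itm:local} gives stability and item \ref{itm:global} gives almost-global attractivity.
A convergent solution has $\cE(s)\le\varepsilon$ for some $s$.
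The rate follows from \eqref{eq:mainS} and $\cS(s,t)\ge\cJ(0,t)/C-\cS(0,s)$.
Under uniform growth with constants $T,\delta$, superadditivity gives $\cJ(s,t)\ge\delta((t-s)/T-1)$.
Substituting this into the rate and into \eqref{eq:main} completes the proof.
\end{proof}

\begin{remark}
The constants in \eqref{eq:main} do not depend on the length of $[s,t]$, and the estimate does not require summable errors.
Under uniform growth it can be iterated over windows on which $Ce^{-c\cJ}\le\frac12$.
Small persistent errors, such as small biases, then cause a proportionally small asymptotic error, provided that $\cE(0)$ is small.
\end{remark}

\subsection{Necessity of Infinite Energy}

Call a motion \emph{detectable} if $R'-R\to0$ for every motion $(R',v',p')$ that satisfies Assumption \ref{ass} and reproduces its exact readings with summable errors.
If a motion is not detectable, no estimator, causal or otherwise, can converge for all admissible explanations of those readings.

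\begin{theorem}\label{thm:converse}
Under Assumption \ref{ass}, a motion is detectable if and only if $\cJ_\infty=\infty$.
If $\cJ_\infty<\infty$ then, for every rotation $Q$ about $\eb_3$, its exact readings are also produced by a motion with attitude $QR$ that satisfies Assumption \ref{ass}, with $n_\Omega=0$ and
\[
\cN(0,\infty)\le2\|Q-I_3\|\sqrt{\cJ_\infty}.
\]
\end{theorem}

\begin{proof}
Let $\cJ_\infty=\infty$ and run the observer on the common readings.
The function $\cS$ depends only on the readings and the observer's initial state, and $\cS(0,\infty)=\infty$.
The proof of item \ref{itm:global} therefore applies to both motions.
An initial estimate outside both exceptional sets gives $\hat R-R\to0$ and $\hat R-R'\to0$.

Let $\cJ_\infty<\infty$, take $x$ from Lemma \ref{lem:energy}, and put $w=p^h-x$.
On $[t,t+1]$, the $L^2$ norms of $x-p^h(t)$ and $\ddot x$ are bounded uniformly in $t$.
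The Sobolev inequality shows that $\dot x$ is bounded.
Thus $w$ is Lipschitz and square integrable, and hence bounded.
Define
\[
R'=QR,\qquad p'=p+(Q-I_3)w,\qquad v'=v+(Q-I_3)\dot w .
\]
Since $(Q-I_3)\eb_3=0$, one has $\dot v'-g=QRa-(Q-I_3)\ddot x$.
This is therefore a motion with bounded velocity and inputs $\Omega'=\Omega$ and $a'=a-R'^\top(Q-I_3)\ddot x$.
It produces the exact readings of the first motion when its errors are
\[
n_a=R'^\top(Q-I_3)\ddot x,\quad n_p=(I_3-Q)w,\quad n_v=(I_3-Q)\dot w,\quad n_m=R^\top(I_3-Q^\top)m^h .
\]
The last three are bounded.
The squared $L^2$ norms of $n_a$ and of the $n_i$, $i\in\cI$, sum to at most $\|Q-I_3\|^2\cJ_\infty$, and there are at most four of them.
\end{proof}

\begin{remark}
Infinite energy ceases to be sufficient, for any estimator, if either of two hypotheses is relaxed.
Take $\cI=\{p\}$.
If the velocity may be unbounded, a constant nonzero horizontal acceleration has infinite energy, yet a rotation about the constant vector $Ra$ changes no reading.
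If gyroscope errors in $L^\alpha$ are allowed for some $\alpha>1$, repeat a fixed horizontal manoeuvre with rests of length $2^k$ in between.
A second vehicle can turn uniformly through $2\pi$ about the vertical during each rest.
This is hidden by a gyroscope error with $\int|n_\Omega|^\alpha=\sum_k(2\pi)^\alpha2^{k(1-\alpha)}<\infty$.
\end{remark}

\begin{remark}
With exact sensors and only the heading initially unknown, finite energy is enough, in agreement with \cite{yi}.
Start the same equations from $\hat V=V_Z=V$, $\nu=\eb_3$, $\bar\nu=R^\top\eb_3$ and $\xi=\bar\xi=0$.
Then $\eta\equiv0$, \eqref{eq:zeta} still bounds $\xi$, and
\[
\xi_1(t)=1-\exp\bigl(k_0\phi^\top b-\cS(0,t)\bigr)\longrightarrow1-e^{-\cS(0,\infty)} .
\]
By \eqref{eq:JS}, the limit is positive if $\cJ_\infty>0$.
The proof of Lemma \ref{lem:pe} then applies for large $t$, and $D=0$.
Hence $\cE\to0$ exponentially unless $\tilde R(0)$ is a half turn.
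If $\cJ_\infty=0$, Theorem \ref{thm:converse} shows that even exact readings leave the heading undetermined.
\end{remark}

\section{Comparison and Examples}

We recall the observer of \cite[Theorem 6.1]{vgm} for exact sensors.
Its auxiliary rotation is constant and does not affect the estimate, so we take it to be $I_3$.
In this section, let
\[
M=(\mu_v\;\;\mu_p)=V-V_ZA_Z^{-1},\qquad
\bar M=(\bar\mu_v\;\;\bar\mu_p)=\hat R^\top(\hat V-V_ZA_Z^{-1}),
\]
and let the field $\mu_m=m$ be constant.
That observer is \eqref{eq:architecture} with
\begin{equation}\label{eq:old}
\begin{aligned}
W_\Gamma&=-MKA_Z^{-\top}, & S_\Gamma&=\tfrac12\bigl(A_Z^\top K_qA_Z-A_Z^{-1}K_0A_Z^{-\top}\bigr),\\
W_\Delta&=(V-\hat V)KA_Z^{-\top},\qquad & \Omega_\Delta&=\textstyle\sum_{i\in\cI}c_i(\hat R\bar\mu_i)\times\mu_i .
\end{aligned}
\end{equation}
The gains satisfy $K_q>0$, $c_p>0$ and $c_v,c_m\ge0$, and $K\ge K_0\ge0$ are diagonal with $(K_0)_{22}>0$.
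The theorem in \cite{vgm} assumes bounded inputs, a bounded and uniformly continuous state, and $T,\delta>0$ such that
\begin{equation}\label{eq:oldPE}
\int_t^{t+T}\sum_{i\in\cI}c_i|u\times\mu_i|^2\td\tau\ge\delta\qquad\text{for all }t\ge0,\ |u|=1 .
\end{equation}

\begin{proposition}\label{prop:compare}
Let the sensors be exact, and fix any such gains and any $V_Z(0)$, $A_Z(0)$.
\begin{enumerate}
\item[(a)] The hypotheses of \cite[Theorem 6.1]{vgm} imply that the energy grows uniformly.
\item[(b)] Suppose $m\notin\cI$, $v$ is bounded and $\dddot p\in L^2(0,\infty)$.
Then every neighbourhood of $X(0)$ contains a nonempty open set of initial estimates from which the attitude error of the observer \eqref{eq:old} does not tend to zero.
\end{enumerate}
\end{proposition}

The proof is in the appendix.
By part (a), the exponential conclusions of Theorem \ref{thm:main} hold on every motion covered by \cite{vgm}.
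On the motions of part (b), the observer \eqref{eq:old} is neither locally nor almost-globally convergent.
By Lemma \ref{lem:energy}, the proposed observer converges almost globally on each of them for which $\ddot p^h\notin L^2$, and the others are not detectable.

As a first example, consider a vehicle that searches an area along an expanding spiral at constant speed $v_0>0$,
\[
v(t)=v_0\bigl(\cos\sqrt{1+t},\ \sin\sqrt{1+t},\ 0\bigr)^\top .
\]
Here $|\ddot p^h|^2=v_0^2/(4(1+t))$ is not integrable, while $|\dddot p|=O(1/t)$ is square integrable.
As a second example, take $R=I_3$ and
\[
p(t)=\sin\bigl((1+t)^{4/5}\bigr)\eb_1 .
\]
The acceleration oscillates with amplitude of order $t^{-2/5}$ and is not square integrable, while the jerk is $O(t^{-3/5})$.
This motion meets all the boundedness and continuity assumptions of \cite{vgm}.
In both examples the proposed observer converges almost globally from GNSS position alone, whereas \eqref{eq:old} fails even with GNSS velocity.

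\section{Conclusion}

For bounded velocity and summable sensor errors, the readings of a GNSS-aided INS determine its heading asymptotically if and only if the excitation energy is infinite.
One smooth synchronous observer attains this threshold almost globally, for all admissible gains, with sixteen scalar auxiliary states in place of the ten used in \cite{vgm}.
It recovers position and tilt on either side of the threshold.

The results are analytical, and no simulations or experiments are reported.
The observer does not estimate sensor biases, and persistent errors are covered only by the estimates \eqref{eq:eta} and \eqref{eq:main}.
The constant in \eqref{eq:transition} is $\exp(2k_0\sup|\phi^\top b|)$, which suggests a small $k_0$ for fast vehicles.
Tuning, and the corresponding thresholds for stochastic noise and GNSS outages, are not addressed here.

\appendix
\section{Lemmas and Proofs}

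The following lemma combines the classical excitation estimate \cite{morgan} with a standard invariant-cone argument.

\begin{lemma}\label{lem:cone}
Let $E$ be a nonzero proper subspace of $\R^4$.
For $t\ge s$, let $L(t)$ be symmetric and positive semidefinite, with $\|L\|\le\Lambda$, $LE=0$, and $\int_t^{t+T}x^\top Lx\td\tau\ge\delta|x|^2$ for all $x\perp E$.
Let $D$ be locally integrable.
For a nonzero solution of $\dot q=(-L+D)q$, write $q=q_E+q_\perp$ with $q_E\in E$ and $q_\perp\perp E$.
Put $\rho=|q_\perp|/|q_E|$ and $t_k=s+kT$.
There are $\vartheta\in(0,1)$ and $d_*>0$, depending only on $\Lambda,T,\delta$, with the following properties.
\begin{enumerate}
\item[(a)] If $\rho(t_k)\le1$, $t\in[t_k,t_{k+1}]$ and $d=\int_{t_k}^t\|D\|\le d_*$, then $\rho(t)\le2\rho(t_k)+6d$.
If moreover $t=t_{k+1}$, then $\rho(t)\le\min\{1,\vartheta\rho(t_k)+6d\}$.
\item[(b)] If $\int_{t_k}^{t_{k+1}}\|D\|\to0$, then $\rho\to0$ for every $q(s)$ outside a proper subspace.
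\end{enumerate}
\end{lemma}

\begin{proof}
The flow of $\dot x=-Lx$ fixes $E$ pointwise, preserves $E^\perp$ and does not increase norms.
For a solution in $E^\perp$, let $G=\int_{t_k}^{t_{k+1}}x^\top Lx$.
Then $|x(\tau)-x(t_k)|\le\sqrt{\Lambda TG}$ on this interval, and the triangle inequality in $L^2$ gives $\sqrt\delta|x(t_k)|\le(1+\Lambda T)\sqrt G$.
Since $|x(t_{k+1})|^2=|x(t_k)|^2-2G$, the flow contracts $E^\perp$ by a uniform factor $\vartheta_0\in(0,1)$ over each interval.
Set $d_*=(1-\vartheta_0)/16$ and $\vartheta=\vartheta_0/(1-4d_*)$, and note that $\vartheta_0+4d_*<1-4d_*$.

By Gr\"onwall's inequality, the perturbed and unperturbed transition matrices differ by at most $e^d-1\le2d$.
If $\rho(t_k)\le1$, then $|q(t_k)|\le2|q_E(t_k)|$, so
\[
|q_E(t)|\ge(1-4d)|q_E(t_k)|,\qquad |q_\perp(t)|\le|q_\perp(t_k)|+4d|q_E(t_k)| .
\]
For $t=t_{k+1}$, the term $|q_\perp(t_k)|$ gains the factor $\vartheta_0$.
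Dividing proves (a).

For (b), consider only indices $k$ beyond which the integrals are at most $d_*$.
If $\rho(t_k)\le1$ for one such $k$, then (a) gives $\rho\to0$, and $|q(t_j)|$ is bounded below by a positive multiple of $(1-4d_*)^j$.
Otherwise $|q(t_k)|\le2|q_\perp(t_k)|$ for all such $k$, and so $|q_\perp(t_{k+1})|\le(\vartheta_0+4d_*)|q_\perp(t_k)|$.
The solutions of the second kind are therefore exactly the nonzero solutions with $|q(t_j)|=O((\vartheta_0+4d_*)^j)$.
Together with zero they form a subspace.
It is proper because the flow is invertible, so that solutions of the first kind exist.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
As shown in \cite{vgm}, $P=A_ZA_Z^\top$ solves
\[
\dot P=S_NP+PS_N^\top+K_0-PK_qP .
\]
The pair $(S_N,K_0^{1/2})$ is controllable and $K_q>0$.
Under these conditions the Riccati solution converges exponentially to a positive definite limit \cite{callier}.
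Hence $A_Z$, $A_Z^{-1}$ and $\dot A_Z$ are bounded, and the symmetric matrix $\Sigma=S_\Gamma+A_Z^{-1}KA_Z^{-\top}$ satisfies $cI_2\le\Sigma\le CI_2$.
Put $\beta=Ra=\ddot p-g$ and $Y=MA_Z$.
Equations \eqref{eq:architecture} and \eqref{eq:old} give
\begin{equation}\label{eq:Y}
\dot Y=-Y\Sigma+(\beta\;\;0)A_Z,\qquad \ddt(\tilde MA_Z)=-(\tilde MA_Z)\Sigma .
\end{equation}

\textbf{Proof of (a):}
If $m^h\ne0$, the claim is immediate.
Otherwise, \eqref{eq:oldPE} with $u=\eb_3$ gives $\int_t^{t+T}|Y^h|^2\ge\delta'>0$ for all $t$.
Suppose the energy does not grow uniformly, and fix $T'>T$.
There are intervals of length $T'$ on which $\cJ$ tends to zero.
On the $n$-th of them, $p^h$ is within $o(1)$ in $L^2$ of an affine function, with slope $w_n$ say.
As $\ddot p$ is bounded, interpolation gives $\sup|v^h-w_n|\to0$ on these intervals.
By \eqref{eq:Y}, $Y$ is bounded, and $Y_n=Y^h-(v^h-w_n\;\;0)A_Z$ satisfies
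\[
\dot Y_n=-Y_n\Sigma-(v^h-w_n\;\;0)(A_Z\Sigma+\dot A_Z).
\]
Thus $|Y^h|\le Ce^{-c(T'-T)}+o(1)$ on the last $T$ units of each interval, with $C,c$ independent of $T'$.
For large $T'$ this is a contradiction.

\textbf{Proof of (b):}
For every $\tau>0$,
\[
|\ddot p(t)|\le2\sup|v|/\tau+\sqrt\tau\,\|\dddot p\|_{L^2(t,\infty)} ,
\]
so $\beta$ is bounded and tends to $-g\ne0$.
The first equation of \eqref{eq:Y} is equivalent to $\dot M=MF(t)+(\beta\;\;0)$, where $F(t)=-S_N-KP^{-1}$, and its homogeneous part is uniformly exponentially stable.
The matrix $F(t)$ converges exponentially to a limit $F_\infty$, which is consequently Hurwitz.
For $M_*=-(\beta\;\;0)F_\infty^{-1}$,
\[
\ddt(M-M_*)=(M-M_*)F+M_*(F-F_\infty)-\dot M_* ,
\]
and the forcing is square integrable.
Hence $\mu_i=\alpha_i\beta+w_i$, where the $\alpha_i$ are constants, $w_i\in L^2$ and $w_i\to0$.

Let $B=\sum_ic_i(\mu_i^\times)^\top\mu_i^\times$.
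We claim that $\dot x=-Bx$ has a solution that stays away from zero.
If $\sum_ic_i\alpha_i^2=0$, then $\|B\|$ is integrable and every nonzero solution does.
Otherwise, let $u=\beta/|\beta|$ for large $t$.
Then $x^\top Bx\ge c|x|^2$ for $x\perp u$ and large $t$.
The function $h=|\dot u|+(u^\top Bu)^{1/2}$ is square integrable, and $|Bu|\le Ch$.
Start from $x(t_0)=u(t_0)$, and write $x=\alpha u+x_\perp$ with $x_\perp\perp u$.
Since $|x|\le1$ for $t\ge t_0$,
\[
\tfrac12\ddt|x_\perp|^2\le-c|x_\perp|^2+Ch|x_\perp|,\qquad |\dot\alpha|\le C\bigl(h|x_\perp|+h^2\bigr).
\]
It follows that $\|x_\perp\|_{L^2(t_0,\infty)}\le C\|h\|_{L^2(t_0,\infty)}$ and $|\alpha-1|\le C\|h\|^2_{L^2(t_0,\infty)}$.
The last bound is below $\frac12$ for large $t_0$.
Extending $x$ back to time zero proves the claim.

If $\tilde M(0)=0$, then $\tilde M\equiv0$.
By Lemma \ref{lem:lift} and \eqref{eq:Lfacts}, for every $\epsilon>0$ the quaternion $q^0=1+\epsilon x$ then represents an attitude error of \eqref{eq:old}.
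This error stays away from the identity, and its initial estimate tends to $X(0)$ as $\epsilon\to0$.
Now fix $\epsilon$ and perturb the initial estimate.
By \eqref{eq:Lfacts} and \eqref{eq:Y}, the quaternion equation acquires a term $Dq$ with $\int_0^\infty\|D\|\le C|\tilde M(0)|$.
The unperturbed flow does not increase norms, so Gr\"onwall's inequality makes $\sup_t|q-q^0|$ arbitrarily small for small perturbations.
The attitude error therefore stays away from the identity for an open set of initial estimates.
\end{proof}

\end{document}
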